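# Market consolidation at high intensity of choice: when adaptive traders select the market with the largest volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several venues compete for traders who learn from their own returns, does trade stay fragmented, and if not, which venue survives? We study these questions rigorously in the double auction model of Alorić and Sollich, for large populations at high intensity of choice and with any fixed number of markets. The outcome is governed by the volume each market would clear as a monopolist. If these volumes are distinct, every steady state is concentrated on one market, whatever the traders' buying preferences and uniformly over all memory lengths of at least two rounds. We then fix the memory length and determine the long-time dynamics for two classes of population: dedicated buyers and sellers in any proportion, and mixtures of groups leaning towards buying or selling whose demand and supply balance overall. If one market has strictly the largest volume, it captures almost all traders from any initial condition, even from an established monopolist. The size of the returns plays no role in this selection. Finally, for balanced mixtures that start without market preferences, we show that fragmentation comes first. Markets then disappear in order of volume, at times that are explicit powers of the intensity of choice.

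## I. Introduction

Competition between trading venues can end with trade spread over many of them or gathered at one. Equilibrium theory supplies reasons for both outcomes. Liquidity attracts liquidity [1], but traders also avoid competitors on their own side of the market [2], and differences among traders are often named as a cause of fragmentation [3]. Equilibrium reasoning says little about which venue should prevail, since even a poor monopolist is safe when nobody wants to be first at an empty market.

A second line of work lets traders learn where to go. Reinforcement of past profits generates loyalty [4], and in a model of competing double auctions it splits identical traders into groups loyal to different markets [5]. Alorić and Sollich [6] mapped the steady states of this model for two markets, mostly with opposite price biases. From a Fokker–Planck analysis and simulations they concluded that fragmentation is stable when memory is short, and metastable when it is long. Nicole and Sollich [7] related the steady states to Nash equilibria. Nicole, Alorić and Sollich [8] treated three markets and found numerically that a fair market dominates two oppositely biased ones at long memory. These studies give no general criterion for the winner and no proof that the dynamics reaches it.

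The selection of trading institutions has been analysed under other behavioural rules. Alós-Ferrer and Kirchsteiger [9] showed that a market-clearing institution is stochastically stable for a broad class of learning dynamics, but that institutions which do not clear the market are stable as well (see also [10]). Lu and McAfee [11] showed that auctions displace bargaining under evolutionary dynamics driven by expected payoffs. Trapping and escape under reinforcement with a fading memory have been studied in [12–14].

Here we work with the exact learning rule of [6], for any number of markets, at large intensity of choice $\beta$. A loyal trader then leaves a market only after a long run of rounds without a trade. What retains traders is therefore the probability of trading, and the profit per trade drops out. Write $v_m$ for the volume that market $m$ would clear as a monopolist. In the large population limit we prove three results.

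1. If the $v_m$ are distinct, all steady states are consolidated. This holds for arbitrary buying preferences, with a threshold in $\beta$ that is uniform over learning rates $0<r\le 1/2$ (Theorem 1).
2. Fix $0<r<1$ and let the population be *dedicated* or *balanced*, as defined in Sec. II. If one market has strictly the largest $v_m$, it takes almost all traders from every initial condition (Theorem 2). In particular, a market that sets the clearing price displaces all rivals that do not, in contrast to [9]. The result extends to sufficiently large finite populations.
3. At fixed $r$, a balanced population that starts without market preferences first fragments, with shares proportional to $v_m$. Each market that does not have the largest volume then dies at time $\beta^{\kappa_m+o(1)}$, where $\kappa_m=\log(1-2v_m)/\log(1-r)$ (Theorem 3).

The oppositely biased markets of [6] have exactly equal volumes, and we do not determine the final outcome of such ties. Our results do show that the stable fragmentation found there depends on the tie. After an arbitrarily small change of one bias, a large enough $\beta$ produces consolidation, even for short memory.

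Section II defines the model and Sec. III treats a single trader. We turn to steady states in Sec. IV and to dynamics in Sec. V. Two single-trader estimates are proved in the appendices.

## II. Model

We use the model of [5,6] with $M\ge2$ markets.

***Learning.*** Each trader holds attractions $A=(A_1,\dots,A_M)\in[0,\infty)^M$. In round $n$ she chooses market $m$ with probability proportional to $e^{\beta A_m(n)}$ and receives a score $S(n)$. Her attractions become

$$A_k(n+1)=(1-r)A_k(n)+r\,S(n)\,\mathbf 1\{k=m\},\qquad 0<r<1. \tag{1}$$

We write $\lambda=1-r$, $\rho=-\log\lambda$ and $|A|=\sum_m A_m$.

***Trading strategies.*** There are finitely many groups $g$, with population fractions $\omega_g>0$. In each round a member of group $g$ buys with probability $p_g$ and otherwise sells. We assume $0<\bar p<1$, where $\bar p=\sum_g\omega_gp_g$. Bids and asks are independent Gaussians with means $\mu_b>\mu_a$ and positive variances. We call the population

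- *dedicated* if it has two groups, with $p_g=1$ and $p_g=0$, in any proportion;
- *mixed* if $0<p_g<1$ for all $g$;
- *balanced* if it is mixed, $\bar p=1/2$, and no $p_g$ equals $1/2$.

The populations $(0.8,0.2)$ and $(0.55,0.45)$ of [6] are balanced.

***Market mechanism.*** Market $m$ sets its price a fraction $\theta_m\in[0,1]$ of the way from the average ask to the average bid. Bids above the price and asks below it are paired at random until one side runs out. A trader who trades scores the distance between her order and the price. Everyone else scores zero, including all visitors to a market that lacks bids or asks.

***Large population limit.*** As the number of traders $N\to\infty$, the state becomes the law of $A$ within each group. Let $x_{gm}(n)$ be the probability that a member of $g$ attends $m$ in round $n$. The buy and sell orders at $m$ have masses $b_m=\sum_g\omega_gp_gx_{gm}$ and $s_m=\sum_g\omega_g(1-p_g)x_{gm}$, both positive. The price is $\mu_a+\theta_m(\mu_b-\mu_a)$. If $Q_{\mathcal Bm}$ and $Q_{\mathcal Sm}$ are the probabilities that a bid and an ask are valid at this price, the volume is

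$$V_m(b_m,s_m)=\min(Q_{\mathcal Bm}b_m,\;Q_{\mathcal Sm}s_m).$$

A trader with buying preference $p$ trades at $m$ with probability

$$F_m(p)=V_m(b_m,s_m)\Big(\frac p{b_m}+\frac{1-p}{s_m}\Big). \tag{2}$$

We call $F_{gm}=F_m(p_g)$ the *fill rate*. Markets are numbered by their *monopoly volumes*,

$$v_m=V_m(\bar p,1-\bar p),\qquad v_1\ge v_2\ge\dots\ge v_M .$$

As a function of the price, $v_m$ has a strict maximum at the market-clearing price, where $\bar pQ_{\mathcal Bm}=(1-\bar p)Q_{\mathcal Sm}$. The $v_m$ are distinct for almost all choices of the biases.

Theorems 2 and 3 use only two properties of the mechanism.

**(V)** $V_m$ is nondecreasing in both arguments and homogeneous of degree one. Moreover $c\min(b,s)\le V_m(b,s)\le\bar F\min(b,s)$ with $c>0$ and $\bar F<1$.

**(S)** The score of a trade is positive, with a law that depends only on the market and the order type. It has a bounded density, and $\mathbb E\,e^S\le R_0<\infty$.

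We fix an arbitrary $R\ge R_0$ and call an initial condition *admissible* if $\mathbb E\,e^{|A|}\le R$ in every group. By convexity,

$$\mathbb E\,e^{|A(n+1)|}\le\lambda\,\mathbb E\,e^{|A(n)|}+rR_0, \tag{3}$$

so admissibility is preserved. Steady states satisfy $\mathbb E\,e^{|A|}\le R_0$, because the contribution of $A(0)$ to $A(n)$ decays to zero.

## III. Single trader

Unless stated otherwise, $r$ is fixed and $\beta\to\infty$. Positive constants $c,C$ may change from line to line. These constants and all $o(1)$ terms are uniform in time and over admissible initial conditions. The symbol $\nu$ denotes a quantity that is $O(\beta^{-k})$ for every $k$.

### A. Loyalty and its loss

Put $\ell=(\log\beta)^2$ and call a trade *good* if its score is at least $\ell^{-2}$. Let $L$ be the largest integer with $\beta r\ell^{-2}\lambda^L\ge2\ell$. Let $L'$ be the smallest integer with $\beta\ell\lambda^{L'}\le1$, and set $H=L^2$.

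Both $L$ and $L'$ equal $\rho^{-1}\log\beta+O(\log\log\beta)$. Hence, uniformly in $F\in[0,\bar F]$,

$$(1-F)^L=\beta^{-\kappa(F)+o(1)},\qquad \kappa(F)=\frac{\log(1-F)}{\log(1-r)},$$

and $(1-\bar F)^{L'-L}=\beta^{-o(1)}$. By (S), the probability of making any trade that is not good during $H$ rounds is $O(H\ell^{-2})=o(1)$.

A round is *regular* for a trader if $|A|\le\ell$ and the attraction of the market she chooses exceeds $\max_kA_k-\ell/\beta$. A round is irregular with probability at most $(R+M)e^{-\ell}=\nu$. She is *idle at $n$* if she makes no trade in rounds $n-L',\dots,n-1$.

**Lemma 1.**

(a) *Suppose a trader scores at least $s$ at market $m$ in round $j$, and $\beta rs\lambda^k\ge2\ell$. If rounds $j,\dots,j+k$ are regular, she attends $m$ in all of them. In particular, a good trade holds her for $L$ rounds.*

(b) *If she is idle at $n$ and round $n-L'$ was regular, she chooses each market in round $n$ with probability at least $1/(eM)$.*

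(c) *Suppose she makes a good trade at $m$ in round $j$ with probability $y$, and $F_{gm}\le F$ in the next $L$ rounds. The probability that she makes this trade and is idle at $j+L'+1$ is at least $y\beta^{-\kappa(F)-o(1)}-\nu$.*

*Proof.* (a) After round $j$, market $m$ leads every other market by at least $rs-\ell/\beta\ge rs/2$. While she stays there, the lead in round $j+i$ is at least $\lambda^{i-1}rs/2\ge\ell/\beta$ for $i\le k$. Any other choice is then irregular.

(b) All $\beta A_k(n)$ lie in $[0,1]$.

(c) By (a), up to an error $\nu$ she spends the next $L$ rounds at $m$, where she fails to trade with probability at least $1-F$ each time. In each of the remaining $L'-L$ rounds she fails with probability at least $1-\bar F$, wherever she goes. ∎

For every $n\ge L'$, a trader is idle with probability at least $(1-\bar F)^{L'}$. By (b),

$$x_{gm}(n)\ge\beta^{-\kappa(\bar F)-o(1)}. \tag{4}$$

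### B. Fixed market conditions

Lemma 1 suggests that a trader stays at a market for about $\beta^{\kappa(F)}$ rounds, so that she spends nearly all her time where the fill rate is highest. This conclusion holds uniformly in the memory length. In particular it holds if $r\to0$ is taken first, as in [6].

**Proposition 1.** *Fix $\delta>0$. Consider a trader facing constant fill rates at the double auctions of Sec. II, with a stationary law of attractions. The probability that she attends a market whose fill rate is at least $\delta$ below the best one tends to zero as $\beta\to\infty$. The convergence is uniform in the market conditions, the stationary law and $r\in(0,1/2]$.*

The proof, which uses the Gaussian tails of the scores, is in Appendix A.

### C. Flows between markets

In a mixed population $b_m/s_m$ is bounded away from $0$ and $\infty$. All fill rates therefore lie in an interval $[c_0,\bar F]$ with $c_0>0$.

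A trader's *home* is the market of her last trade, or market 1 if she has never traded. Let $X_{gm}(n)$ be the probability that her home is $m$ at the start of round $n$. Let $W_{gm}(n)$ be the probability that her home is $m$ and she attends another market in that round. With $W_g=\sum_mW_{gm}$ we have

$$|x_{gm}(n)-X_{gm}(n)|\le W_g(n),\qquad |X_{gm}(n+1)-X_{gm}(n)|\le W_g(n). \tag{5}$$

We write $\mathcal E_g(n)$ for any error term whose absolute value is at most $\beta^{-c}\sum_{j=n-H}^nW_g(j)$ for some $c>0$.

**Lemma 2.** *For a mixed population and $n\ge H$,*

$$X_{gm}(n+1)-X_{gm}(n)=\frac{F_{gm}(n)W_g(n)}{M-1}-Z_{gm}(n)+\mathcal E_g(n), \tag{6}$$

*where $0\le Z_{gm}\le2W_{gm}$. If $c_0\le F^-\le F_{gm}\le F^+\le\bar F$ in rounds $n-H,\dots,n$, then*

$$X_{gm}(n+1)\beta^{-\kappa(F^+)-o(1)}+\mathcal E_g(n)\le W_{gm}(n)\le X_{gm}(n+1)\beta^{-\kappa(F^-)+o(1)}+\mathcal E_g(n). \tag{7}$$

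*Moreover $\beta^{-\kappa(\bar F)-o(1)}\le W_g(n)\le\beta^{-c}$.*

The proof is in Appendix B.

In a steady state $\mathcal E_g=o(W_g)$, so (6) gives $cW_g\le W_{gm}\le W_g$. Equation (7) then gives $X_{gm}=W_g\beta^{\kappa(F_{gm})+o(1)}$. Normalising and using (5), we obtain

$$x_{gm}=\beta^{\,\kappa(F_{gm})-\max_k\kappa(F_{gk})+o(1)}. \tag{8}$$

## IV. Steady states

Traders who follow fill rates might be expected to sort themselves by buying preference. They cannot, because every trade has two sides. A market with relatively many buyers necessarily serves sellers relatively better.

**Theorem 1.** *Suppose the $v_m$ are distinct, and let $\varepsilon>0$.*

(a) *For any population there is a $\beta_0$ such that, for all $\beta\ge\beta_0$ and all $r\in(0,1/2]$, every steady state has a market $m$ with $x_{gm}\ge1-\varepsilon$ for all $g$.*

(b) *If the population includes a group with $p_g=0$ and a group with $p_g=1$, then (a) holds with $m=1$.*

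(c) *If the population is mixed and $r\in(0,1)$ is fixed, then for large $\beta$ every steady state has $x_{g1}\ge1-\varepsilon$ for all $g$.*

*Proof.* Take any sequence of steady states with $\beta\to\infty$. Pass to a subsequence along which the $x_{gm}$, the affine functions $F_m(\cdot)$ and the buyer fractions $y_m=b_m/(b_m+s_m)$ converge. We use the same symbols for the limits. Proposition 1, or (8) in case (c), gives

$$x_{gm}>0\quad\Longrightarrow\quad F_m(p_g)=\max_kF_k(p_g). \tag{9}$$

Call $m$ *active* if some $x_{gm}>0$. Averaging (9) over the traders at an active market gives $F_m(y_m)\ge F_k(y_m)$ for all $k$.

By (V), the market with the most sellers fills bids with probability at least $c$, and similarly for asks. Hence $F_m(y_m)>0$. By (2), $F_m(y_m)=2u_m$, where $u_m$ is the limiting volume per visitor. So $u_m>0$ and $0<y_m<1$.

For two active markets put $\alpha=y_m/y_k$ and $\alpha'=(1-y_m)/(1-y_k)$. The averaged inequalities read

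$$2u_m\ge u_k(\alpha+\alpha'),\qquad 2u_k\ge u_m(1/\alpha+1/\alpha').$$

Their product gives $(\alpha+\alpha')(1/\alpha+1/\alpha')\le4$, which forces $\alpha=\alpha'$. Thus $y_m=y_k$ and $u_m=u_k$. The common buyer fraction must be $\bar p$, so $u_m=v_m$. Since the $v_m$ are distinct, only one market $m$ is active. This proves (a).

Suppose $m\ne1$. Exchanging buyers and sellers if necessary, assume $y_1\ge\bar p$. Then

$$F_1(0)\ge\frac{v_1}{1-\bar p}>\frac{v_m}{1-\bar p}=F_m(0).$$

In case (b) this contradicts (9).

In case (c) we must have $y_1>\bar p$, since $y_1=\bar p$ would give $F_1>F_m$ everywhere. The function $(1-F_m(p))/(1-F_1(p))$ is a ratio of positive affine functions. It exceeds 1 at $p=0$ and, by (9), is at most 1 at each $p_g$. It is therefore strictly decreasing, and so is $\kappa(F_1(p))-\kappa(F_m(p))$. By (8), almost all visitors to market 1 then have the smallest buying preference. Hence $y_1=\min_gp_g\le\bar p$, a contradiction. ∎

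## V. Dynamics

Knowing the steady states does not exclude cycles, nor does it show that an almost empty market can take off. Our main result settles both points.

**Theorem 2.** *Let the population be dedicated or balanced, and suppose $v_1>v_2$. Fix $r\in(0,1)$, $K>\kappa(\bar F)$ and $\varepsilon>0$. For all sufficiently large $\beta$ and every admissible initial condition,*

$$x_{g1}(n)\ge1-\varepsilon\qquad\text{for all $g$ and all } n\ge\beta^K.$$

### A. Dedicated buyers and sellers

The side that is under-represented at market 1 is well served there. The same side is over-represented at some other market, where it is served worse, so it drifts towards market 1. The difficulty is that fill rates at a nearly empty market can change abruptly. We therefore track a quantity that survives a flood of visitors.

Let $\tau\in\{\mathcal B,\mathcal S\}$ be a group, $\tau'$ the other group, and $\phi_{\tau m}=v_m/\omega_\tau\le\bar F$. By (V),

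$$\phi_{\tau m}\min(x_{\mathcal Bm},x_{\mathcal Sm})\le x_{\tau m}F_{\tau m}\le\phi_{\tau m}\max(x_{\mathcal Bm},x_{\mathcal Sm}). \tag{10}$$

Choose $\delta\in(0,\varepsilon/2)$ so small that $\eta=3\delta/(\varepsilon-2\delta)$ satisfies $(1+2\eta)v_2<(1-\delta)v_1$. Put

$$q_\tau=1-(1-\delta)\phi_{\tau1},\qquad J_\tau=\beta^{-\kappa((1+2\eta)\phi_{\tau2})}.$$

Then $Hq_\tau^L=o(J_\tau)$.

Let $Y_\tau(n,k)$ be the probability of at least one good trade at market 1 in rounds $n-k,\dots,n-1$. We say that $\tau$ is *anchored at level $u$* at time $n$ if

$$Y_\tau(n,k)\ge u(1-q_\tau^k)\qquad\text{for }0\le k\le L.$$

**Lemma 3.** *Let $\tau$ be anchored at level $u$ at time $n$, and let $0<u+d\le x_{\tau1}(n)$. Suppose a member of $\tau$ makes a good trade at market 1 in round $n$ with probability at least $(1-q_\tau)(u+d)$. Then at time $n+1$ the group is anchored at level $u+\min\{d,(1-q_\tau)d\}$.*

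*Proof.* Drop the subscripts, and let $f$ be the probability that a visit yields a good trade. Visitors without a good trade at market 1 in the last $k$ rounds have mass at least $(x-Y(n,k))_+$. Hence

$$Y(n+1,k+1)\ge Y(n,k)+f\,(x-Y(n,k))_+ .$$

The right side is nondecreasing in $Y(n,k)$, which we may therefore replace by $y=u(1-q^k)$. Now $f(x-y)_+=xf(1-y/x)_+\ge(1-q)(u+d-y)$, so

$$Y(n+1,k+1)\ge u(1-q^{k+1})+(1-q)d.$$

The claim follows from $1-q\le1-q^{k+1}\le1$. ∎

The next lemma shows that the other markets keep releasing traders.

**Lemma 4.** *Let $U\le1-\varepsilon$. Suppose $x_{\tau1}\le U+\delta$ and $x_{\tau'1}\ge U-\delta$ in rounds $n_0,\dots,n_0+H$. Then at some $n\in[n_0,n_0+2H)$ a member of $\tau$ is idle with probability at least $\beta^{-\kappa((1+\eta)\phi_{\tau2})-o(1)}$.*

*Proof.* Suppose first that some $L$ consecutive rounds in $[n_0,n_0+H)$ pass without a trade with probability at least $H^{-2}$. A further $L'-L$ failures make the trader idle. This has total probability $\beta^{-o(1)}$, which suffices.

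Otherwise, with probability $1-o(1)$, all rounds in $[n_0,n_0+H)$ are regular and every $L$ consecutive ones contain a good trade. By Lemma 1(a) she then stays at one market throughout $\mathcal I=[n_0+L,n_0+H)$. Thus $x_{\tau m}=a_m+o(1)$ on $\mathcal I$, with $a_m$ independent of time. Call a market $m\ne1$ *large* if $a_m\ge\delta/M$.

We next find a stretch on which the other group is also at rest. By (10), $F_{\tau'm}\ge c$ on $\mathcal I$ at every large market. Within $\mathcal I$, a member of $\tau'$ therefore makes on average at most $C$ visits to large markets up to her first good trade at one of them. She then stays there until the end of $\mathcal I$, except with probability $H(1-c)^L+\nu=o(1/H)$. The total variation of $x_{\tau'm}$ over $\mathcal I$, summed over large markets, is consequently at most $C$. Since $H/L\to\infty$, there are $2L$ consecutive rounds in $\mathcal I$ on which $x_{\tau'm}=a'_m+o(1)$ for all large $m$.

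Summing over large markets,

$$\sum a_m\ge1-U-2\delta-o(1),\qquad\sum a'_m\le1-U+\delta+o(1).$$

As $1-U\ge\varepsilon$, some large $m$ has $a'_m/a_m\le1+\eta+o(1)$. By (10), $F_{\tau m}\le(1+\eta+o(1))\phi_{\tau2}$ on these $2L$ rounds.

With probability at least $a_m-o(1)$, a member of $\tau$ makes a good trade at $m$ during the first $L$ of them. In one particular round she therefore does so with probability at least $c/L$. Lemma 1(c) completes the proof. ∎

*Proof of Theorem 2 for a dedicated population.* By (4) and (10), both groups are anchored at a level $\beta^{-C}$ at time $L'+1$. Divide later times into blocks of $2H$ rounds. Suppose both groups start a block anchored at a level $U\in[\beta^{-C},1-\varepsilon]$. We construct levels $u_\tau(n)\in[(1-o(1))U,(1+\delta)U]$ throughout the block, starting from $U$.

By Lemma 1(a,b),

$$x_{\tau1}(n)\ge Y_\tau(n,L)+\frac{\mathbb P(\text{idle at }n)}{eM}-\nu\ge u_\tau(n)(1-2q_\tau^L)+\frac{\mathbb P(\text{idle at }n)}{eM}. \tag{11}$$

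By (10), the probability of a good trade at market 1 is then at least $(1-o(1))\phi_{\tau1}U$, which exceeds $(1-q_\tau)(1+\delta)U$. So Lemma 3 applies to every $d$ with $0<u_\tau+d\le\min\{x_{\tau1},(1+\delta)U\}$.

In the first round with $x_{\tau1}\ge u_\tau+J_\tau$ we take $d=\min(J_\tau,\delta U)$. In all other rounds we take $d=-2q_\tau^Lu_\tau$. These choices keep the levels in the stated range.

Each group has such a first round within the block. If $\tau$ had none, the hypotheses of Lemma 4 would hold. At the time given by that lemma, the last term of (11) would exceed $2J_\tau$. This would give $x_{\tau1}\ge u_\tau+J_\tau$, a contradiction.

Each group therefore ends the block anchored at a level of at least

$$U+(1-q_\tau)\min(J_\tau,\delta U)-8Hq_\tau^LU\;\ge\;U+c\min(J,U),\qquad J=\min(J_{\mathcal B},J_{\mathcal S}).$$

The level $1-\varepsilon$ is reached after $O(\log\beta+1/J)$ blocks, which is fewer than $\beta^K$ rounds. From then on every block can be started with $U=1-\varepsilon$, and (11) gives $x_{\tau1}\ge1-\varepsilon-o(1)$ at all times. As $\varepsilon$ is arbitrary, the theorem follows. ∎

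### B. Balanced populations

Put $z_g=2p_g-1$, so that $z_g\ne0$ and $\sum_g\omega_gz_g=0$. If the visitors to $m$ have mean $z$-value $w$, then (2) becomes

$$F_{gm}=h_m(w)(1-z_gw),\qquad h_m(w)=\frac{V_m(1+w,1-w)}{1-w^2}. \tag{12}$$

Here $h_m$ is continuous, takes values in $[c_0,\bar F]$, and $h_m(0)=2v_m$. We write $\kappa_m=\kappa(2v_m)$.

Define the size, imbalance and composition of each market by

$$\bar X_m=\sum_g\omega_gX_{gm},\qquad I_m=\sum_g\omega_gz_gX_{gm},\qquad w_m=I_m/\bar X_m .$$

Note that $\sum_mI_m=0$. Let $W=\sum_gW_g$, and let $\mathcal E(n)$ be defined like $\mathcal E_g(n)$ with $W$ in place of $W_g$. For $H\le n_1\le n_2$, define the *flux* $\Phi=\sum_{n_1\le n<n_2}W(n)$. Over the same interval,

$$\sum_n|\mathcal E(n)|\le\beta^{-c}(\Phi+1). \tag{13}$$

We claim that, with $X_{gm}$ and $w_m$ evaluated at time $n+1$,

$$W_{gm}(n)=X_{gm}\,\beta^{-\kappa(h_m(w_m)(1-z_gw_m))+o(1)}+\mathcal E(n). \tag{14}$$

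If $\bar X_m\ge L\sum_{j=n-H}^nW(j)$, then by (5) the visitors have composition $w_m+o(1)$ throughout rounds $n-H,\dots,n$, and (7) gives (14). Otherwise both $W_{gm}(n)$ and the main term of (14) are of the form $\mathcal E(n)$, by (7) with $F^-=c_0$.

The first consequence is that, in the long run, traders change markets no faster than they would under a monopoly of market 1, up to a factor $\beta^{o(1)}$.

**Lemma 5.** $\;\Phi\le\beta^{o(1)}\,[\,1+(n_2-n_1)\beta^{-\kappa_1}]$.

*Proof.* Pool the groups into two classes by the sign of $z_g$. Put $X_{\pm m}=\sum_{\pm z_g>0}\omega_g|z_g|X_{gm}$, define $W_{\pm m}$ in the same way, and let $W_\pm=\sum_mW_{\pm m}$. Set $u_m=\min(X_{+m},X_{-m})$ and $\Psi=\sum_n\min(W_+,W_-)$.

For each $n$ and $m$, choose a minority sign $\sigma$ with $X_{\sigma m}(n+1)=u_m(n+1)$. Since $\sum_mI_m=0$ and $M\ge2$, we can arrange that both signs occur among the markets. By (6),

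$$u_m(n+1)-u_m(n)\ge cW_\sigma-2W_{\sigma m}+\mathcal E(n). \tag{15}$$

At composition $w_m$, minority groups have fill rate at least $h_m(w_m)$. Majority groups have fill rate at most $h_m(w_m)-c|w_m|$. So (14) gives

$$W_{\sigma m}\le\beta^{-c|w_m|+o(1)}\,W_{-\sigma,m}+\mathcal E(n). \tag{16}$$

In particular $W_{\sigma m}\le\beta^{o(1)}\min(W_+,W_-)+\mathcal E(n)$.

Sum (15) over all markets and times. Because both signs occur, the first terms on the right add up to at least $c\Phi$. With (13) we find

$$\Phi\le\beta^{o(1)}(1+\Psi). \tag{17}$$

Now sum (15) for $m=1$ only. Fix $\eta>0$ and then a sufficiently small $\delta>0$. When $|w_1|\le\delta$, Eq. (14) gives $W_{\sigma1}\le\beta^{-\kappa_1+\eta}+\mathcal E(n)$. When $|w_1|>\delta$, Eq. (16) gives $W_{\sigma1}=\mathcal E(n)$. Hence

$$c\Psi\le1+2(n_2-n_1)\beta^{-\kappa_1+\eta}+\beta^{-c}(\Phi+1).$$

Insert this into (17) and absorb the last term. As $\eta$ is arbitrary, the lemma follows. ∎

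The second consequence is that the total imbalance $I=\sum_m|I_m|\le1$ decays when time is measured by flux.

**Lemma 6.** *There is a $c>0$ such that $I(n_2)\le I(n_1)e^{-c\Phi}+o(1)$, uniformly in $H\le n_1\le n_2$.*

*Proof.* Let $c$ be the constant obtained at the end of this proof, which depends only on the model. Suppose the bound fails by a fixed margin along a sequence $\beta\to\infty$. Since $I\le1$, we may move $n_1$ forward, at the cost of half the margin, and assume that $\Phi$ stays bounded.

Use the accumulated flux $t$ as the time variable, with linear interpolation. By (5) the $X_{gm}$ are 1-Lipschitz in $t$. So are the nondecreasing functions $\Theta_g=\sum_nW_g/(M-1)$, which satisfy $\sum_g\Theta_g=t/(M-1)$. Pass to uniform limits along a subsequence, and define almost everywhere

$$a_1=\sum_g\omega_gz_g\Theta_g',\qquad a_2=\sum_g\omega_gz_g^2\Theta_g'\ge\frac{\min_g\omega_gz_g^2}{M-1}.$$

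Consider a compact interval on which the limit $I_m$ is positive. The fill rates at $m$ converge uniformly there to (12) with $w=w_m$. Multiply (6) by $\omega_gz_g$ and sum. The terms $Z_{gm}$ with $z_g>0$ can only lower $I_m$. Those with $z_g<0$ contribute $o(1)$ in total, by (16) and (13). Thus, almost everywhere,

$$I_m'\le h_m(w_m)(a_1-w_ma_2)\qquad\text{where }I_m>0.$$

By symmetry the reverse inequality holds where $I_m<0$. Also $I_m'=0$ almost everywhere on $\{I_m=0\}$.

Since $\sum_mI_m=0$, we have $I=2\sum_m(I_m)_+=2\sum_m(-I_m)_+$. Differentiate the first expression at times when $a_1\le0$, and the second when $a_1>0$. As $|w_m|\ge|I_m|$, both cases give $I'\le-c_0a_2I\le-cI$. The limit therefore obeys the asserted bound, a contradiction. ∎

*Proof of Theorem 2 for a balanced population.* Choose $K'\in(\kappa(\bar F),K)$ and a small $\varepsilon$. The lower bound on $W_g$ in Lemma 2, together with Lemma 6, gives $I(n)=o(1)$ for all $n\ge\beta^{K'}$. Whenever $I(n+1)=o(1)$ and $\bar X_m(n+1)\ge\varepsilon$, Eq. (14) reduces to

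$$W_{gm}(n)=X_{gm}(n+1)\,\beta^{-\kappa_m+o(1)}+\mathcal E(n). \tag{18}$$

Take any interval of $t=\lceil\beta^{(\kappa_1+\kappa_2)/2}\rceil$ rounds after time $\beta^{K'}$. By Lemma 5 its flux is at most $\beta^{o(1)}$, so the errors in (13) sum to $o(1)$. By (18), a market $m\ne1$ can have $\bar X_m\ge\varepsilon$ in at most $\beta^{\kappa_m+o(1)}=o(t)$ of these rounds. The interval therefore contains a time with $\bar X_1\ge1-M\varepsilon$.

In the $t$ rounds after such a time, as long as $\bar X_1\ge1/2$, the total loss of market 1 is at most $t\beta^{-\kappa_1+o(1)}+o(1)=o(1)$, again by (18). Single steps are $o(1)$, so $\bar X_1$ stays above $1-M\varepsilon-o(1)$ in these rounds. This covers all $n\ge\beta^{K'}+t+1$, and hence all $n\ge\beta^K$. Equation (5) transfers the bound to the $x_{g1}$, and $\varepsilon$ is arbitrary. ∎

### C. Lifetime of fragmentation

For traders who start without market preferences we can follow the whole route to consolidation. Lemmas 5 and 6 did not use $v_1>v_2$, and ties among the $v_m$ are allowed here.

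**Theorem 3.** *Let the population be balanced, with $A(0)=0$ and $r\in(0,1)$ fixed. Let $0<\alpha<\kappa_1$ differ from every $\kappa_m$, and put $\mathcal A=\{m:\kappa_m>\alpha\}$. Then for every group*

$$\lim_{\beta\to\infty}x_{gm}(\lfloor\beta^\alpha\rfloor)=\begin{cases}v_m\big/\sum_{k\in\mathcal A}v_k,&m\in\mathcal A,\\[2pt]0,&m\notin\mathcal A.\end{cases}$$

*Proof.* A trader chooses uniformly until her first trade. With probability $1-o(1)$ she then stays at that market through round $H$, by the first paragraph of Appendix B.

By induction on each fixed $n$, the attendance $x_{gm}(n)$ has a positive limit independent of $g$, and so $F_{gm}(n)\to2v_m$. The time of the first trade has a uniformly geometric tail. It follows that $X_{gm}(H)\to v_m/\sum_kv_k$. In particular $I(H)=o(1)$, and Lemma 6 gives $I(n)=o(1)$ for all $n\ge H$.

On $[H,\beta^\alpha]$ the flux is at most $\beta^{o(1)}$, and the errors sum to $o(1)$. Let $m\in\mathcal A$. As long as $\bar X_m$ exceeds half its value at time $H$, Eq. (18) gives $\sum_nW_{gm}=o(1)$. Then (6) yields

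$$X_{gm}(n)=X_{gm}(H)+\frac{2v_m+o(1)}{M-1}\sum_{j=H}^{n-1}W_g(j)+o(1).$$

So $\bar X_m$ never falls to that half value, and the sum on the right stays bounded. Consequently $X_{gm}(n)=v_m\Lambda_g(n)+o(1)$ for all $m\in\mathcal A$, with $\Lambda_g$ nondecreasing and independent of $m$.

By (18), a market $m\notin\mathcal A$ has $\bar X_m\ge\varepsilon$ in at most $\beta^{\kappa_m+o(1)}=o(\beta^\alpha)$ rounds. At some time before $\beta^\alpha$ we therefore have $\sum_{m\in\mathcal A}X_{gm}\ge1-M\varepsilon/\omega_g$. By monotonicity of $\Lambda_g$, this still holds up to $o(1)$ at time $\lfloor\beta^\alpha\rfloor$. Letting $\varepsilon\to0$ determines $\Lambda_g$, and (5) gives the result. ∎

### D. Finite $N$

**Corollary.** *Under the hypotheses of Theorem 2, consider the double auction model with $N$ traders. Let the group fractions tend to $\omega_g$, and let the initial attractions lie in a fixed bounded set. For every sufficiently large $\beta$ there is an $N_0$ such that, for all $N\ge N_0$ and all $n\ge\beta^K$, the expected fraction of traders at market 1 is at least $1-\varepsilon$.*

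*Proof.* Given the market choices and order types, the difference between an order and the price is Gaussian with bounded mean and variance. So (3) holds for finite $N$, with a suitable $R_0$. By Markov's inequality there is an $R$, independent of $\beta$, $N$ and $n$, with the following property. At any given time, with probability at least $1-\varepsilon/4$, the empirical laws of all groups lie in the weakly compact set $\mathcal K=\{\mu:\int e^{|A|}d\mu\le R\}$.

Apply Theorem 2 with this $R$ and with $\varepsilon/4$. Fix $\beta$, and put $T=\lceil\beta^K\rceil$.

Suppose the empirical laws converge as $N\to\infty$. Given the attractions, different traders choose markets and orders independently, and every market receives positive limiting fractions of bids and asks. Prices and fractions of valid orders therefore converge, by the law of large numbers. Pairing selects a uniformly random subset of the longer side, and (1) is continuous. Hence the empirical laws after one round, and by induction after $T$ rounds, converge in probability to those of the large population dynamics.

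By compactness, for large $N$ every configuration in $\mathcal K$ leads after $T$ rounds to an expected share of at least $1-\varepsilon/2$ at market 1. The Markov property at time $n-T$ completes the proof. ∎

## VI. Discussion & Conclusions

At high intensity of choice, traders who reinforce their own returns end up following the probability of execution. Since each trade serves one buyer and one seller, this leaves no room for steady coexistence of markets with different monopoly volumes. Heterogeneous buying preferences do not change that conclusion.

For dedicated and balanced populations at fixed memory length, the long-run outcome does not depend on history. The market with the largest volume is seeded by the few traders whom its rivals fail to serve, and grows from there. For large finite $N$ it wins within a time that does not depend on $N$.

Theorems 2 and 3 use only (V) and (S), so they also apply to other matching technologies with constant returns to scale. They imply that a market could keep any fixed fraction, short of all, of its traders' profits without changing the winner or the exponents $\kappa_m$. Only the threshold in $\beta$ would change. This selection rule is not contained in a Fokker–Planck description, because the first two moments of the score do not determine the probability that it vanishes.

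Theorem 3 shows how long fragmentation can last. For the biases, order distributions and learning rate $r=0.05$ used in the simulations of [6], one has $2v_m\approx0.618$ and $\kappa_m\approx19$.

Several questions remain open. Our thresholds in $\beta$ and $N$ are not explicit, so we make no claim at the particular values simulated in [6]. The dynamical results take $r$ fixed, and we have not proved convergence for mixed populations that are not balanced. Finally, when $v_1=v_2$ the leading exponents coincide. Deciding such ties, and with them the critical memory length observed in [6], would require the prefactors of the escape rates.

## Appendix A: Proof of Proposition 1

We compare the time needed to become loyal to a market with a high fill rate with the time that such loyalty lasts, in the spirit of the radius–coradius method [15]. All constants in this appendix are independent of $r\le1/2$. Note that $r\le\rho\le2r\le1$.

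The score of a trade is a mixture of Gaussians conditioned to be positive. For $s,t\ge0$ it therefore satisfies

$$\mathbb P(S\ge s)\ge e^{-C(1+s^2)},\qquad\mathbb E\,e^{tS}\le e^{C(1+t^2)}.$$

Assume some market is at least $\delta$ below the best. By the pigeonhole principle there is an $F_\circ$ such that every market is either *low*, with fill rate at most $F_\circ$, or *high*, with fill rate at least $F_\circ+\delta/M$. We can choose it so that the best market is high and all markets at least $\delta$ below it are low. Put

$$\gamma_0=-\log(1-F_\circ),\qquad\gamma=-\log\Big(1-F_\circ-\frac{\delta}{2M}\Big),\qquad\gamma_1=\frac{\gamma_0+\gamma}2 .$$

Let $a=\min\{\beta^{-1/3},1/(\beta r)\}$, so that $\beta a\ge1$, $\beta a^3\le1$ and $\beta ar\le1$. Let $D$ be a large constant.

***Keeping a lead.*** Let $G=A_k-\max_{j\ne k}A_j$ be the lead of a high market $k$, and $G'$ its value one round later. Put $f(G)=\max(G,Da)^{-\gamma/\rho}$, and suppose $G>Da$.

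If the trader attends $k$, then $G'=\lambda G+rS$. Since $r/\lambda\ge\rho$, Bernoulli's inequality gives

$$f(G')/f(G)\le e^\gamma(1+\rho S/G)^{-\gamma/\rho}\le e^\gamma(1+S/G)^{-\gamma}.$$

This is always at most $e^\gamma$. The probability that $S=0$ is at most $e^{-\gamma}(1-\delta/(2M))$. So there is a constant $g_0>0$ such that the mean ratio is at most $1-\delta/(4M)$ for $G\le g_0$.

She attends another market with probability at most $Me^{-\beta G}$, and then $G'\ge\lambda G-rS$. There are two cases.

- If $a=1/(\beta r)$, the ratio is at most $(G/(Da))^{\gamma/\rho}\le e^{\gamma\beta G/D}$.
- If $a=\beta^{-1/3}$, we use that $\log f$ has Lipschitz constant $\gamma/(\rho Da)$. For $D\ge\gamma$ the ratio is at most $e^{(G+S)/a}$. Its mean is at most $e^{G/a+C/a^2}$, while $\beta G=G/a^3\ge D/a^2$.

In both cases, for large $D$ and $\beta$, such rounds add at most $Me^{-\beta G/2}\le Me^{-D/2}$ to the mean ratio.

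Thus $\mathbb E f(G')\le f(G)+Cf(g_0)$ whenever $G>Da$. By optional stopping, a lead of at least $g_0$ falls to $Da$ or below within $t$ rounds with probability at most $(1+Ct)(Da/g_0)^{\gamma/\rho}$. With probability at least $1/2$ it therefore stays above $Da$ for

$$t\ge e^{-C/\rho}a^{-\gamma/\rho}$$

rounds. From here on, $C$ may depend on $D$.

***Acquiring a lead.*** From any state with $|A|\le D$, consider the following sequence of events.

1. As long as every high market trails the leader by more than $Da$, she attends a low market and fails to trade. Each such round has probability at least $(1-Me^{-D})e^{-\gamma_0}\ge e^{-\gamma_1}$. After at most $1+\rho^{-1}\log(1/a)$ rounds, some high market $k$ trails by at most $Da$.
2. She then trades at $k$ for $\lceil1/(\beta ar)\rceil\le2/(\beta ar)$ rounds, with scores at least $s=D\beta a^2$. This removes the deficit. Since $s^2\le D^2\beta a$, each round has probability at least $e^{-C\beta a}$, and the whole stage at least $e^{-C/\rho}$.
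3. She trades at $k$ for $\lceil1/r\rceil$ further rounds, with scores at least $2g_0$. This has probability at least $e^{-C/\rho}$ and produces a lead of at least $g_0$.

A high market thus acquires a lead $g_0$ within $t_0\le C\rho^{-1}\log(1/a)$ rounds, with probability at least $\pi=e^{-C/\rho}a^{\gamma_1/\rho}$.

***Stationary weight.*** Let $\mathcal U$ be the set of states with $|A|\le D$ in which no high market leads by more than $Da$. In the stationary chain, let $E_i$ be the event of visiting $\mathcal U$ at time $i$ and not in the next $t$ rounds. Any $t$ consecutive events $E_i$ are disjoint and equally likely, so $\mathbb P(E_i)\le1/t$. The two preceding steps give

$$\tfrac12\pi\,\mathbb P(A\in\mathcal U)\le\sum_{0\le i<t_0}\mathbb P(E_i)\le t_0/t.$$

Therefore

$$\mathbb P(A\in\mathcal U)\le C\rho^{-1}\log(1/a)\,\big(Ca^{\gamma-\gamma_1}\big)^{1/\rho}.$$

As $a\le\beta^{-1/3}$ and $\gamma-\gamma_1\ge\delta/(4M)$, this tends to zero uniformly in $\rho\le1$. The probability of attending a low market is at most $\mathbb P(A\in\mathcal U)+(M+R_0)e^{-D}$, and $D$ is arbitrarily large. ∎

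## Appendix B: Proof of Lemma 2

***Staying after a trade.*** By Lemma 1(a), a score of at least $\beta^{-1/2}$ holds a trader for $\lfloor L/3\rfloor$ rounds. A given trade has a smaller score with probability at most $C\beta^{-1/2}$. In a mixed population, every round produces a score of at least $\beta^{-1/2}$ with conditional probability at least $c_0/2$. So, irregular rounds aside, a trader stays at the market of any given trade for the next $H$ rounds, except with conditional probability

$$C\beta^{-1/2}+H(1-c_0/2)^{\lfloor L/3\rfloor}\le\beta^{-c}.$$

***Error terms.*** The argument for (4) also gives $W_g(n)\ge\beta^{-\kappa(\bar F)-o(1)}$. Terms of size $\nu$ can therefore be absorbed into $\mathcal E_g(n)$.

Call a trader *settled* if her home does not change in rounds $n-H,\dots,n-1$. A change of home in round $j$ has probability at most $W_g(j)$. By the previous step, the probability of being unsettled and away from home in round $n$ is $\mathcal E_g(n)$.

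***Flow equation.*** A settled trader with home $m$ has traded nowhere else for $H$ rounds. Irregular rounds aside, $\beta A_k(n)\le\beta\ell\lambda^H=\nu$ for all $k\ne m$. She therefore visits all other markets with equal probability, up to $\nu$. Hence

$$\mathbb P(\text{home }m,\text{ attends }k)=\frac{W_{gm}(n)}{M-1}+\mathcal E_g(n)\qquad(k\ne m).$$

The flow into $m$ is thus $F_{gm}(W_g-W_{gm})/(M-1)+\mathcal E_g(n)$. The flow out of $m$ lies between $0$ and $W_{gm}$. This gives (6).

***Upper bound.*** Consider a settled trader with home $m$ who is away in round $n$. Since $(1-c_0/2)^H=\nu$, we may assume that she made a good trade in rounds $n-H,\dots,n-1$, necessarily at $m$. We may also assume that these rounds and round $n$ are regular.

By Lemma 1(a), her last good trade was in some round $j<n-L$. She then attended $m$ for $L$ rounds without a good trade. For given $j$ this has probability at most

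$$X_{gm}(j+1)\,(1-F^-+o(1))^L.$$

By (5), replacing $X_{gm}(j+1)$ with $X_{gm}(n+1)$ costs only $\mathcal E_g(n)$. Summing over the at most $H$ values of $j$ gives the upper bound in (7). Taking $F^-=c_0$ gives $W_g\le\beta^{-c}$.

***Lower bound.*** In round $j=n-L'-1$, a good trade at $m$ has probability at least

$$c\,x_{gm}(j)\ge c\Big[X_{gm}(n+1)-2\sum_{i=n-H}^nW_g(i)\Big].$$

Lemma 1(c) bounds from below the probability that the trader is then idle at $n$, in which case her home is still $m$. By Lemma 1(b), up to an error $\nu$ she then attends another market with probability at least $1/(eM)$. This gives the lower bound in (7). ∎
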